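# A short proof of the NISQ-TDA error guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological data analysis (TDA) describes a dataset through the Betti numbers of a simplicial complex. The NISQ-TDA algorithm of Akhalwaya et al. estimates a normalized Betti number from Chebyshev moments of the Laplacian in random Hadamard states. Its main theorem states that, for spectral gap $\delta$, degree $m>\log(1/\epsilon)/\sqrt\delta$ and $O(\log(1/\eta)/\epsilon^2)$ states give error at most $\epsilon$ with probability $1-\eta$. We prove this by computing the trace of a power of one $2\times2$ matrix in two ways and applying Hoeffding's inequality once. The proof imports no approximation theorem and no theorem on trace estimation. It reaches the stated degree for every $\epsilon\in(0,1)$. With the moments measured in the Chebyshev basis of $[0,1]$, the same lines cover shot noise, down to one shot per moment.

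## 1 Introduction

Betti numbers count the components, loops and higher-dimensional holes of a complex built on the data. Each is the nullity of a combinatorial Laplacian. For $n$ data points this matrix can have exponentially many rows, which makes direct computation impractical at high order.

Lloyd et al. (2016) showed that a quantum computer can estimate the nullity, relative to the size of the matrix, by phase estimation. Akhalwaya et al. (2024a) introduced NISQ-TDA for noisy intermediate-scale quantum devices. It measures Chebyshev moments with short circuits and combines them classically. Their Theorem 1 is the error guarantee for this procedure.

Their proof treats three errors separately. Sampling error is bounded through a theorem of Avron & Toledo (2011), approximation error through a lemma of Musco & Musco (2015), and shot noise through the sizes of the expansion coefficients. Akhalwaya et al. (2024b) analyze a variant without qubitization by applying Hoeffding's inequality directly. They quote the earlier polynomial bound and add estimates of its monomial coefficients, which give a shot bound exponential in the degree. The filter $(1-x)^m$ has an elementary analysis (Apers et al., 2023; Akhalwaya et al., 2024b), but needs degree of order $\log(1/\epsilon)/\delta$. Apers et al. recover the square root by invoking an approximation theorem of Sachdeva & Vishnoi (2014).

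In this paper we obtain every property of the filter from one $2\times2$ matrix. Its eigenvalues show that the filter separates $0$ from $[\delta,1]$. Its entries show that the filter combines the moments with nonnegative weights of total at most one. Each random state therefore contributes a number in $[-1,1]$, whether its moments are exact or measured, and one concentration bound finishes the proof.

The ingredients have precedents, and our contribution is the proof assembled from them. Up to normalization, the filter is the window of Dolph (1946). It was used for eigenstate filtering by Lin & Tong (2020) and for Betti numbers, in a fault-tolerant algorithm, by Berry et al. (2024). Rivin (2005) proved by induction that its weights are nonnegative, and Berry et al. (2026, Proposition 8.5) use such positivity in a linear-system solver. The matrix is the transfer matrix of the Ising ring (Kramers & Wannier, 1941) at imaginary field. A trace expansion of the same kind proves positivity of coefficients in arXiv:2612.20794, for a problem on trigonometric polynomials. Estimating a trace with random signs is due to Hutchinson (1990).

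## 2 Preliminaries

We fix notation and state the one inequality that we quote.

**Topological data analysis:** Given $n$ points and a scale $\varepsilon$, the Vietoris–Rips complex $\Gamma$ consists of the nonempty sets of pairwise $\varepsilon$-close points. We identify a set with its indicator string $\sigma\in\{0,1\}^n$ and with the basis state $|\sigma\rangle$. Let $S_k$ be the collection of sets in $\Gamma$ of size $k+1$, assumed nonempty, and let $\tilde{\mathcal H}_k$ be their span. If $\tilde\partial_k$ denotes the boundary map of $\Gamma$, the Laplacian on $\tilde{\mathcal H}_k$ and its scaled version are
$$\Delta_k=\tilde\partial_k^\dagger\tilde\partial_k+\tilde\partial_{k+1}\tilde\partial_{k+1}^\dagger,\qquad \tilde\Delta_k=\Delta_k/n .$$
The $k$th Betti number is $\beta_k=\dim\ker\Delta_k$ (Friedman, 1998). The quantity to be estimated is $\beta_k/|S_k|$.

**Chebyshev polynomials:** The polynomial $T_j$ of degree $j$ is defined by $T_j\big(\tfrac12(z+z^{-1})\big)=\tfrac12(z^j+z^{-j})$. Taking $z=e^{2it}$ gives
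$$T_j(1-2\sin^2t)=\cos 2jt. \tag{1}$$

**Hoeffding's inequality:** If $\bar X$ is the average of $N$ independent random variables with values in $[-1,1]$, then for every $\tau>0$ (Hoeffding, 1963)
$$\mathbb P\big(|\bar X-\mathbb E\bar X|\ge\tau\big)\le 2e^{-N\tau^2/2}. \tag{2}$$

## 3 NISQ-TDA

The estimator of Akhalwaya et al. (2024a) is specified by its random states, its moments and its coefficients.

The **random Hadamard states** are the columns of the $2^n\times2^n$ Hadamard matrix, projected onto $\tilde{\mathcal H}_k$. For independent uniform $b_l\in\{0,1\}^n$, a successful projection leaves the unit vector
$$|v_l\rangle=\frac1{\sqrt{|S_k|}}\sum_{\sigma\in S_k}(-1)^{b_l\cdot\sigma}|\sigma\rangle. \tag{3}$$
This normalization performs the division by $|S_k|$ in the original analysis.

The **Chebyshev moments**, and their versions shifted to the interval $[0,1]$, are
$$\theta_l^{(j)}=\langle v_l|T_j(\tilde\Delta_k)|v_l\rangle,\qquad \mu_l^{(j)}=\langle v_l|T_j(I-2\tilde\Delta_k)|v_l\rangle .$$
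A *shot* for $\mu_l^{(j)}$ is a $\pm1$ measurement outcome whose mean, given $v_l$, is $\mu_l^{(j)}$. Appendix B shows how to obtain one from the circuits of NISQ-TDA.

The **coefficients** are not named in the original theorem. Its proof chooses them by substituting a polynomial for the step function, and we do likewise. Section 4 explains why the choice needs care. For $0<s<1$ and real $t$, let
$$M_s(t)=\frac1{\sqrt{1-s^2}}\begin{pmatrix}e^{it}&s\\ s&e^{-it}\end{pmatrix},\qquad f(t)=\tfrac12\operatorname{trace}\big(M_{\sqrt\delta}(t)^{2m}\big).$$
Define $w_j$, $p$ and $c_j$, in that order, by
$$\frac{f(t)}{1+f(0)}=\sum_{j=0}^m w_j\cos 2jt,\qquad p(x)=\sum_{j=0}^m w_jT_j(1-2x)=1-\sum_{j=0}^m c_jT_j(x). \tag{4}$$
The first expansion exists by Lemma 1 in Appendix A, and the last exists because $\deg p\le m$. All of these depend only on $m$ and $\delta$.

> **Algorithm 1: NISQ-TDA**
>
> **Input:** The $\varepsilon$-close pairs, the order $k$, and parameters $\delta,m,n_v$.
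>
> 1. For $l=1,\dots,n_v$, draw $b_l$ and prepare $|v_l\rangle$.
> 2. Obtain the moments of degrees $j=0,\dots,m$ in each $|v_l\rangle$.
> 3. Form
> $$\bar X=1-\frac1{n_v}\sum_{l=1}^{n_v}\sum_{j=0}^m c_j\theta_l^{(j)}=\frac1{n_v}\sum_{l=1}^{n_v}\sum_{j=0}^m w_j\mu_l^{(j)}. \tag{5}$$
>
> **Output:** The point $\chi_k$ of $[0,1]$ nearest to $\bar X$.

The first expression in (5) is the original output formula. The second equals it by (4).

**Analyses:** The following is Theorem 1 of Akhalwaya et al. (2024a), with an explicit constant and an explicit statement about shots.

**Theorem 1.** *Let $\Gamma$ be the Vietoris–Rips complex of any $n$ points, let $0\le k\le n-1$, and let $\epsilon,\delta,\eta\in(0,1)$. Suppose that the spectrum of $\tilde\Delta_k$ lies in $\{0\}\cup[\delta,1]$, and that the integers $n_v$ and $m$ satisfy*
$$n_v\ge\frac{32\ln(2/\eta)}{\epsilon^2}\qquad\text{and}\qquad m>\frac{\ln(1/\epsilon)}{\sqrt\delta}.$$
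*Then, with probability at least $1-\eta$,*
$$\left|\chi_k-\frac{\beta_k}{|S_k|}\right|\le\epsilon .$$
*The same holds if each $\mu_l^{(j)}$ in (5) is replaced by the average of any fixed positive number of shots.*

The proof is in Appendix A.1. Since $\ln(1/\epsilon)<\log_2(1/\epsilon)$, the theorem also covers the degree condition read in base $2$.

## 4 Examples

The examples below justify our two conventions, the choice of coefficients and the basis in which shots are taken. They are not used in the proof. Take $r\ge2$ well-separated pairs of close points, so that $n=2r$ and $\Gamma$ consists of $r$ disjoint edges. Then $\beta_1=0$ and $\tilde\Delta_1=\delta I$ with $\delta=1/r$. For any coefficients, exact moments give $\bar X=1-\sum_jc_jT_j(\delta)$ with certainty.

**Choice of coefficients:** The original paper mentions two choices, and neither gives the whole stated range of parameters. Its main text uses the Chebyshev series of the step function with jump at $\delta$. At the jump this series converges to $1/2$, so the error in our example tends to $1/2$ as $m\to\infty$. Its proof uses, in place of our $p$, the polynomial
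$$\tilde p(x)=T_m\Big(\frac{1-x}{1-\delta}\Big)\Big/\,T_m\Big(\frac1{1-\delta}\Big). \tag{6}$$
For $r=4$ and $\epsilon=0.72$, the degree $m=1$ is admissible in either base, but the error is $\tilde p(1/4)=3/4>\epsilon$. This second failure concerns only large $\epsilon$. Remark 1 shows that our proof also covers (6) when $\epsilon$ is small.

**Choice of basis:** Suppose that coefficients $c_j$, depending only on $m,\delta,\epsilon$, achieve error $\epsilon<1/2$ both on this example and on $n$ isolated points, where $k=0$ and $\tilde\Delta_0=0$. Since $|T_j(\delta)-T_j(0)|\le j\arcsin\delta$, the Cauchy–Schwarz inequality gives
$$1-2\epsilon\le\sum_{j=0}^mc_j\big(T_j(\delta)-T_j(0)\big)\le\|c\|_2\,m^{3/2}\arcsin\delta .$$
For fixed $\epsilon$ and the least admissible $m$, this forces $\|c\|_2=\Omega(\delta^{-1/4})$. Independent errors of a given size in the $\theta_l^{(j)}$ are therefore amplified by an unbounded factor, whatever the coefficients. The constant amplification asserted in the original discussion of shot noise requires a change of basis, and it does hold for the $\mu_l^{(j)}$.

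## 5 Conclusions

The error guarantee of NISQ-TDA follows from the entries and eigenvalues of a $2\times2$ matrix, together with Hoeffding's inequality. Because the weights are nonnegative, shot noise needs no analysis of its own. As in the original theorem, a lower bound $\delta$ on the gap is assumed to be known, and gate noise is not modelled.

## Appendix A: Theoretical Analyses

### A.1 Error Analysis

We first establish the properties of the filter and then prove the theorem.

**Lemma 1.** *The first expansion in (4) exists, with $w_j\ge0$ and $\sum_jw_j\le1$. Moreover, with $\rho=\big(1+\tfrac12e^{2m\sqrt\delta}\big)^{-1}$,*
$$|1-p(0)|\le\rho\qquad\text{and}\qquad|p(x)|\le\rho\quad\text{for all }x\in[\delta,1].$$

*Proof.* Write $s=\sqrt\delta$ and $M=M_s(t)$. We compute $f(t)=\frac12\operatorname{trace}(M^{2m})$ in two ways.

*From the entries.* The trace is the sum of the products $M_{i_1i_2}M_{i_2i_3}\cdots M_{i_{2m}i_1}$. Each product has an even number of off-diagonal factors, hence an even number of diagonal ones. It is therefore a positive multiple of $e^{2ijt}$ for an integer $j$ with $|j|\le m$. Exchanging the two index values replaces $j$ by $-j$. So $f$ is a nonnegative combination of $\cos2jt$ for $0\le j\le m$. This gives $w_j\ge0$ and $\sum_jw_j=f(0)/(1+f(0))\le1$.

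*From the eigenvalues.* The matrix $M$ has determinant $1$ and trace $2\cos t/\sqrt{1-\delta}$. If $\sin^2t\ge\delta$, this trace lies in $[-2,2]$, so both eigenvalues have modulus $1$ and $|f(t)|\le1$. At $t=0$ the eigenvalues are $(1\pm s)/\sqrt{1-s^2}$, so
$$f(0)\ge\frac12\Big(\frac{1+s}{1-s}\Big)^m\ge\frac12e^{2ms},$$
because $\ln\frac{1+s}{1-s}=2(s+s^3/3+\cdots)$.

By (1), $p(\sin^2t)=f(t)/(1+f(0))$. Both quantities in the lemma are thus at most $1/(1+f(0))\le\rho$. $\square$

**Proof of Theorem 1.** Let $X_l=\sum_jw_j\hat\mu_l^{(j)}$, where $\hat\mu_l^{(j)}$ is either $\mu_l^{(j)}$ or an average of shots. In both cases $\hat\mu_l^{(j)}$ lies in $[-1,1]$ and has mean $\mu_l^{(j)}$ given $v_l$. The $X_l$ are independent, their average is $\bar X$, and by Lemma 1 they lie in $[-1,1]$.

For $\sigma\ne\sigma'$, the sign $(-1)^{b_l\cdot(\sigma+\sigma')}$ has mean zero. Hence (3) gives $\mathbb E\,|v_l\rangle\langle v_l|=I/|S_k|$, and
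$$\mathbb EX_l=\mathbb E\,\langle v_l|p(\tilde\Delta_k)|v_l\rangle=\frac1{|S_k|}\sum_ip(\lambda_i),$$
where the $\lambda_i$ are the eigenvalues of $\tilde\Delta_k$. Exactly $\beta_k$ of them are $0$, and the rest lie in $[\delta,1]$. Lemma 1, the condition on $m$ and the AM–GM inequality now give
$$\left|\mathbb E\bar X-\frac{\beta_k}{|S_k|}\right|\le\rho<\frac1{1+1/(2\epsilon^2)}\le\frac\epsilon{\sqrt2}<\frac{3\epsilon}4 .$$
By (2), $|\bar X-\mathbb E\bar X|<\epsilon/4$ except with probability at most $2e^{-n_v\epsilon^2/32}\le\eta$. Finally, replacing $\bar X$ by $\chi_k$ cannot increase its distance from $\beta_k/|S_k|\in[0,1]$. $\square$

**Additional errors:** Suppose that every shifted moment suffers a further error of size at most $\epsilon_T$, possibly biased or correlated. Since $\sum_j|w_j|\le1$, the output changes by at most $\epsilon_T$.

**Remark 1** (The original polynomial). For exact moments, the same argument applies to (6). Choose $s$ with $1-s^2=(1-\delta)^2$, and put $\cos t=1-x$. Since $\det M_s(t)=1$, the definition of $T_m$ gives
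$$\tfrac12\operatorname{trace}\big(M_s(t)^m\big)=T_m\Big(\frac{1-x}{1-\delta}\Big).$$
From the entries, $\tilde p$ is a convex combination of the $\cos jt$, so $|\tilde p|\le1$ on $[0,1]$. We also have $\tilde p(0)=1$ and $\cosh\sqrt{2\delta}\le e^\delta\le1/(1-\delta)$. Hence, on $[\delta,1]$,
$$|\tilde p(x)|\le1/\cosh\big(m\sqrt{2\delta}\big)<2\epsilon^{\sqrt2}.$$
This is at most $3\epsilon/4$ when $\epsilon\le1/11$. The proof above then applies to $X_l=\langle v_l|\tilde p(\tilde\Delta_k)|v_l\rangle$ with the same $n_v$ and $m$. If the degree condition is read in base $2$, the bound improves to $2\epsilon^2$ and the range to $\epsilon\le3/8$.

### A.2 Complexity Analysis

One shot per moment requires $(m+1)n_v$ prepared states. The factor $m+1$ can be removed by sampling the degree, as in Lin & Tong (2022). For each $l$, choose $j$ with probability $w_j$ and let $X_l$ be one shot for $\mu_l^{(j)}$. With the remaining probability, set $X_l=0$. This variable lies in $[-1,1]$ and has the same mean as before, so the proof is unchanged. In total, $\lceil32\ln(2/\eta)/\epsilon^2\rceil$ shots suffice.

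## Appendix B: NISQ-TDA details

For completeness, we verify that the circuits of NISQ-TDA supply shots for the shifted moments. This is standard qubitization (Low & Chuang, 2019), applied to the Dirac operator as in Berry et al. (2024).

The fermionic boundary operator $B=\partial+\partial^\dagger$ of Akhalwaya et al. (2024a) is a sum of $n$ anticommuting Hermitian Pauli strings. Thus $U=B/\sqrt n$ is Hermitian and $U^2=I$. Let $P_\Gamma$ project onto the span of the simplices of $\Gamma$, and put
$$D=P_\Gamma UP_\Gamma,\qquad R=2P_\Gamma-I,\qquad W=RU .$$
On the range of $P_\Gamma$ we have $D=(\tilde\partial+\tilde\partial^\dagger)/\sqrt n$. Since $\tilde\partial^2=0$, the operator $D^2$ acts as $\tilde\Delta_k$ on $\tilde{\mathcal H}_k$.

For $|u\rangle$ in the range of $P_\Gamma$, we have $R|u\rangle=|u\rangle$, and so
$$\tfrac12(W+W^{-1})|u\rangle=\tfrac12(R+I)U|u\rangle=D|u\rangle .$$
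This range is therefore invariant under $\frac12(W+W^{-1})$, and $\frac12(W^{2j}+W^{-2j})$ acts on it as $T_{2j}(D)=(-1)^jT_j(I-2D^2)$. It follows that
$$\mu_l^{(j)}=(-1)^j\operatorname{Re}\langle v_l|W^{2j}|v_l\rangle .$$

To take a shot, prepare a control qubit in $|+\rangle$ and apply controlled $W^{2j}$ to $|v_l\rangle$. Measure the control in the $X$ basis and multiply the outcome by $(-1)^j$. Only the reflections $R$ need the control, because $U^{2j}=I$. Each reflection computes the membership flags for $\Gamma$, applies a sign and uncomputes the flags.

The circuit uses $U$ exactly $2j$ times, as does the original qubitization of $T_j(\tilde\Delta_k)$. With the original depth-$O(n)$ circuits for $U$ and for the flags, each shot has depth $O(nm)$.
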